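\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\com}{x^\bullet}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A small-noise analysis of minimum selection\\ in elastic averaging SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic Averaging SGD (EASGD) couples $p$ noisy agents, with gain $k$, to a noise-free running average of their positions. We ask where its stationary distribution concentrates as the noise vanishes. With isotropic noise, SGD and quorum SGD select global minimizers. We show that EASGD can select the worst local minimum, and we bound the excess loss by a constant times the total depth of the non-global wells. For one agent and losses with $\nabla^2 f\ge-\lambda I$, the optimal constant is $\lambda/(2k+\sqrt{4k^2+\lambda^2})$. For many agents it is of order $p^{-2}$ when the synchronization condition $k>\lambda$ holds, and at least $1/(4p)$ when it fails. The proofs rest on dimension-free bounds on escape barriers, which involve only the negative curvature of the loss. For weak coupling no finite constant exists: we construct a loss with a single critical point on which EASGD concentrates on states where the agents disagree.
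\end{abstract}

\section{Introduction}

Many distributed versions of stochastic gradient descent (SGD) hold their agents together through a shared variable. In Elastic Averaging SGD (EASGD), this variable is a low-pass filter of the mean of the agents \citep{easgd}. \citet{bs} studied EASGD in continuous time alongside quorum SGD (QSGD), which uses the mean itself. They proved that the noise-free agents synchronize when the gain $k$ exceeds the largest eigenvalue $\lambda$ of $-\nabla^2f$. Their bounds for strongly convex losses show no advantage for the filter. In their experiments, however, EASGD generalized better than QSGD, even with one agent, and they suggested that the filter acts as a regularizer.

This raises a basic question. The filter does not move any equilibrium, so can it change which minimum is selected, and by how much? We study the question with isotropic noise. In that setting SGD, heavy-ball SGD and QSGD have Gibbs stationary distributions and select global minimizers, so any other outcome is due to the filter.

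Earlier work on nonconvex EASGD proves convergence to approximately stationary points \citep{wj}, or relates the algorithm to local entropy through a replicated Gibbs measure or a separation of time scales \citep{baldassi,chaudhari}. \citet{thesis} and \citet{teng} exhibit equilibria at which the agents disagree. These results do not determine which equilibria carry the stationary distribution. For plain SGD, \citet{azizian} answer that question with the theory of \citet{fw}, and the departure from the Gibbs law there comes from the gradient noise.

The closest results are in statistical physics, since single-agent EASGD is a particle with delayed friction and white noise. \citet{md} noted that such a particle can drift along an asymmetric periodic potential. \citet{ib} studied a two-temperature version in a quartic double well. Using a transition-state approximation, they found an effective temperature between those of the two baths. \citet{rbt} compared the action of a two-temperature oscillator chain with the equilibrium action, with constants whose ratio diverges as one temperature vanishes. Exit problems have also been solved for diffusions attracted to their entire past \citep{akt,coghi}. We are not aware of sharp bounds over a class of landscapes for the dynamics considered here.

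We prove such bounds. Let $P(f)$ be the sum of the depths of all wells of $f$ other than the deepest. Let $\kappa$ be the least constant such that every point $m$ selected by EASGD satisfies
\begin{equation}\label{eq:kappa}
f(m)-\min f\le\kappa\,P(f),
\end{equation}
for all losses with $\nabla^2f\ge-\lambda I$ in all dimensions. Then
\begin{align*}
&\kappa=\frac{\lambda}{2k+\sqrt{4k^2+\lambda^2}} &&\text{if } p=1,\\
&\frac{\lambda}{(k+\lambda/4)(p+1)^2}\le\kappa\le\frac{\lambda}{(k-\lambda)(p+1)^2} &&\text{if } p\ge2,\ k>\lambda,\\
&\kappa\ge\frac1{4p},\quad\text{with $\kappa=\infty$ for large $\lambda/k$,} &&\text{if } p\ge2,\ k\le\lambda.
\end{align*}
In particular, the synchronization condition of \citet{bs} is exactly the condition under which the worst-case bias decays like $p^{-2}$.

Sec.~\ref{sec:prelim} defines the model and reduces selection to a control problem. Sec.~\ref{sec:barrier} bounds the cost of leaving a well. Sec.~\ref{sec:select} deduces (\ref{eq:kappa}) and constructs losses that give the lower bounds on $\kappa$. Sec.~\ref{sec:split} treats weak coupling, and Sec.~\ref{sec:conc} lists what remains open.

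\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{EASGD in continuous time}
We use the model of \citet{bs} with noise covariance proportional to the identity. The agents $x^1,\dots,x^p\in\R^n$, with mean $\com$, and the quorum variable $z\in\R^n$ obey
\begin{equation}\label{eq:easgd}
dx^i=\big(-\nabla f(x^i)+k(z-x^i)\big)dt+\sqrt{2\eps}\,dW^i,\qquad dz=\gamma(\com-z)\,dt,
\end{equation}
where $\gamma=kp$ and the $W^i$ are independent Wiener processes. The noise level $\eps$ is proportional to the learning rate divided by the batch size. With $X=(x^1,\dots,x^p,z)$, the drift is $-\nabla U$ for
\[
U(X)=\sum_if(x^i)+S(X),\qquad S(X)=\frac k2\sum_i\|x^i-z\|^2 .
\]
The generator is $\mathcal L=-\nabla U\cdot\nabla+\eps\Delta_x$, where the subscript $x$ refers to the agent coordinates. We write $[a]=(a,\dots,a)$ for the consensus state at $a$.

QSGD is obtained by setting $z=\com$. Its stationary density is proportional to $e^{-U/\eps}$, which concentrates on consensus states at global minimizers for every $k$ and $p$. The same would hold for (\ref{eq:easgd}) if $z$ received noise of the same strength as the agents.

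\subsection{Assumptions}
\begin{assumption}\label{as:f}
The loss $f$ is smooth, its Hessian is bounded, and its critical points are nondegenerate. It satisfies $\liminf_{\|x\|\to\infty}x\cdot\nabla f(x)/\|x\|^2>0$ and $\nabla^2f\ge-\lambda I$, where $\lambda>0$.
\end{assumption}
This is assumed throughout. The lower bound on the Hessian gives, for all $x,y$ and all $s\ge0$,
\begin{gather}
(\nabla f(x)-\nabla f(y))\cdot(x-y)+\lambda\|x-y\|^2\ge0,\label{eq:mono}\\
f(x)+sf(y)+\frac{\lambda s}{2(1+s)}\|x-y\|^2\ge(1+s)f\Big(\frac{x+sy}{1+s}\Big).\label{eq:conv}
\end{gather}

\begin{assumption}[Synchronization]\label{as:sync}
Either $p=1$ or $k>\lambda$.
\end{assumption}
When $k>\lambda$, the map $x\mapsto\nabla f(x)+kx$ is injective. So under Assumption~\ref{as:sync} the equilibria are the finitely many states $[a]$ with $\nabla f(a)=0$. An eigenvalue $h$ of $\nabla^2f(a)$ contributes to $\nabla^2U([a])$ the eigenvalue $h+k$, repeated $p-1$ times, and a $2\times2$ block with determinant $\gamma h$ and diagonal entry $\gamma$. Hence $[a]$ is nondegenerate, and it is a local minimum of $U$ exactly when $a$ is a local minimum of $f$. In that case let $\cB_a$ be the closure of its basin of attraction. The stable manifolds of the other equilibria have measure zero, so the sets $\cB_a$ cover the state space.

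\subsection{Selected points and total depth}
The gradient $\nabla U$ grows linearly in norm, and $\mathcal LU\le-\|\nabla U\|^2+C\eps$. By the usual Lyapunov argument there is an invariant probability $\pi_\eps$, and any such probability satisfies $\int\|\nabla U\|^2d\pi_\eps\le C\eps$. The family $\pi_\eps$ is therefore tight as $\eps\to0$, and its limit points are supported on the equilibria.

\begin{definition}[Selection]
A point $m\in\R^n$ is \emph{selected} if it lies in the support of the $z$-marginal of a weak limit point of $\pi_\eps$.
\end{definition}

\begin{definition}[Total depth]
Let $N_f(h)$ be the number of connected components of $\{f<h\}$, and let $f^*=\min f$. We set $P(f)=\int_{f^*}^\infty(N_f(h)-1)\,dh$.
\end{definition}
In computational topology, $P(f)$ is the total persistence of $f$ in degree zero. For a double well it is the depth of the shallower well, and it vanishes if $f$ has one local minimum. The constant $\kappa$ in (\ref{eq:kappa}) is taken over all $n$ and all $f$ satisfying Assumption~\ref{as:f}. Rescaling time shows that it depends only on $p$ and $\lambda/k$.

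\subsection{Background on Freidlin--Wentzell theory}
A \emph{path} is a solution of
\[
\dot x^i=-\nabla f(x^i)+k(z-x^i)+u^i,\qquad\dot z=\gamma(\com-z),
\]
with a square-integrable control $u=(u^1,\dots,u^p)$. Its \emph{cost} is $I=\frac14\int\|u\|^2dt$. On $[0,T]$,
\begin{equation}\label{eq:energy}
I=\frac14\int_0^T\big(\|\dot X\|^2+\|\nabla U\|^2\big)dt+\frac{U(X_T)-U(X_0)}2\ \ge\ U(X_T)-U(X_0).
\end{equation}
The noise is additive and the drift is Lipschitz. By Schilder's theorem and Gr\"onwall's inequality, (\ref{eq:easgd}) satisfies a large deviation principle on bounded time intervals with speed $1/\eps$ and rate $I$, uniformly over compact sets of initial states \citep[Sec.~5.6]{dz}.

For critical points $a,b$, let $V(a,b)$ be the infimum of the costs of paths from $[a]$ to $[b]$. Since $\com=z+\dot z/\gamma$, any two states can be joined in unit time by interpolating $z$ cubically and $x^i-\com$ linearly. The cost of this path tends to zero when both states approach the same equilibrium. Paths that only converge to their endpoints may therefore be used in bounding $V$.

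A \emph{tree rooted at} a local minimum $m$ assigns to every other local minimum $a$ one arrow $a\to b$ to a local minimum, without cycles. Let $\cW(m)$ be the least value of $\sum_{a\to b}V(a,b)$ over such trees. The next lemma is classical for nondegenerate noise \citep[Ch.~6]{fw} and was extended to hypoelliptic diffusions by \citet{rbt}. We include a proof for our setting.

\begin{lem}\label{lem:tree}
Under Assumption~\ref{as:sync}, every selected point is a local minimum of $f$ that minimizes $\cW$.
\end{lem}
\begin{proof}
Define $\widehat\cW$ like $\cW$, using trees on all critical points. Fix $\eta>0$. Choose disjoint open balls $G_a$ around the equilibria, so small that each point of $\overline{G_a}$ can be joined to and from $[a]$ in unit time at cost below $\eta$. Let $G$ be their union. Choose an integer $J$ such that, for all $a,b$, each point of $\overline{G_a}$ can be joined to $[b]$ in time $J$ at cost below $V(a,b)+2\eta$. Let $K$ be the kernel of first return to $G$ at integer times, and let $\bar K=J^{-1}\sum_{j=1}^JK^j$. This kernel preserves the restriction of $\pi_\eps$ to $G$. We claim that for small $\eps$ and all $X\in G_a$,
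\[
e^{-(V(a,b)+3\eta)/\eps}\le\bar K(X,G_b)\le e^{-(V(a,b)-3\eta)/\eps}.
\]
The first inequality follows from the large deviation lower bound. For the second, consider paths from $\overline G$ of cost at most $1+\max V$. The integral in (\ref{eq:energy}) is bounded on these paths. Each unit interval with an endpoint outside $G$ contributes a fixed positive amount to it, because the path either stays away from the equilibria or moves a fixed distance. These paths therefore make $J$ returns to $G$ within a bounded time. Also, any path from $\overline{G_a}$ that visits $\overline{G_b}$ costs at least $V(a,b)-2\eta$. The large deviation upper bound now gives the claim.

The vector $(\pi_\eps(G_a))_a$ is invariant for the matrix obtained by averaging $\bar K$ over each ball. By the Markov chain tree theorem \citep[Ch.~6, Lemma~3.1]{fw},
\[
\eps\log\pi_\eps(G_a)\le\min\widehat\cW-\widehat\cW(a)+O(\eta).
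\]
So every selected point minimizes $\widehat\cW$.

Let $s$ be a critical point that is not a local minimum. Then $[s]\in\cB_m$ for some $m$, and so $V(s,m)=0$. Every arrow out of $m$ has positive cost by (\ref{eq:energy}). In a tree rooted at $s$, replacing that arrow by $s\to m$ gives a cheaper tree rooted at $m$. Thus $s$ is not selected.

Finally, take a tree rooted at a local minimum, with an arrow $s\to t$. If the route from $m$ to the root contains an arrow $a\to s$, replace it by $a\to t$. Then redirect the arrow out of $s$, and all arrows into $s$, to $m$. By the triangle inequality the cost has not increased, and $s$ is now a leaf of cost zero. Removing such points one at a time shows that $\widehat\cW=\cW$ on local minima.
\end{proof}

\section{Synchronization and escape barriers}\label{sec:barrier}

Assumption~\ref{as:sync} holds in this section. For local minima $a,b$, let $\Phi(a,b)$ be the infimum, over curves from $a$ to $b$, of the maximum of $f$ on the curve.

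\subsection{Lower bounds}
We construct functions $\Psi$ that grow no faster than cost is spent. We apply (\ref{eq:mono}) to a signal and a filtered copy of it, which is the idea behind the multipliers of \citet{zf}. Define $\beta\in(0,1/p)$ and $\sigma>0$ by
\begin{equation}\label{eq:beta}
(k-\gamma\beta)(1+\beta)=\lambda\beta,\qquad\sigma=\frac\lambda{1+\beta},\qquad\text{so that}\quad k=\beta(\gamma+\sigma).
\end{equation}

\begin{lem}\label{lem:one}
If $p=1$, then $V(a,b)\ge(1+\beta)(\Phi(a,b)-f(a))$.
\end{lem}
\begin{proof}
Let $w=x-z$ and
\[
\Psi=f(x)+\beta f(z)+\frac{\sigma\beta}2\|w\|^2,\qquad g=\nabla_x\Psi=\nabla f(x)+\sigma\beta w .
\]
Along a path, $\dot x=u-g-\beta\gamma w$ and $\dot z=\gamma w$. By (\ref{eq:mono}),
\[
\dot\Psi=g\cdot(u-g)-\beta\gamma\big[(\nabla f(x)-\nabla f(z))\cdot w+\lambda\|w\|^2\big]\le\tfrac14\|u\|^2 .
\]
On a path from $[a]$ to $[b]$, the initial value of $\Psi$ is $(1+\beta)f(a)$. By (\ref{eq:conv}), $\Psi\ge(1+\beta)f(\frac{x+\beta z}{1+\beta})$, and the argument of $f$ traces a curve from $a$ to $b$. So $\Psi$ reaches $(1+\beta)\Phi(a,b)$.
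\end{proof}

Several agents need not cross a barrier together, and the argument must allow for this. We use a second filter that is slower than the one in the algorithm.

\begin{lem}\label{lem:many}
Let $M=k-\lambda>0$, and let $\beta'\in(0,1/p)$ solve $(1/p-\beta')(1+\beta')=\lambda\beta'^2/M$. Then $V(a,b)\ge p(1+\beta')(\Phi(a,b)-f(a))$.
\end{lem}
\begin{proof}
Put $\alpha=M/\beta'$, $\zeta=k(\gamma-\alpha)$ and $\nu=\lambda\alpha+\zeta$. The equation for $\beta'$ is equivalent to
\begin{equation}\label{eq:zeta}
\frac\zeta\gamma=\frac\lambda{1+\beta'},\qquad\text{that is,}\qquad\zeta(\alpha+M)=\lambda\alpha\gamma .
\end{equation}
In particular $\alpha<\gamma$. Take a path from $[a]$ to $[b]$, and let it rest at $[b]$ afterwards. Define $y$ by $\dot y=\alpha(\com-y)$ and $y(0)=a$. With $r=\com-y$ and $q=(z-y)/(\gamma-\alpha)$ we have $\dot q=r-\gamma q$. Consider the following function of $(x^1,\dots,x^p,y,q)$:
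\[
\Psi=\sum_i\Big(f(x^i)+\frac\lambda2\|x^i-y\|^2\Big)+p\Big(\beta'f(y)+\frac{\gamma\nu}2\|q\|^2-\zeta\,q\cdot r\Big).
\]
Its gradient in $x^i$ is $g^i=\nabla f(x^i)+\lambda(x^i-y)-\zeta q$, and $\dot x^i=u^i-g^i-M(x^i-y)$. The other gradients are
\[
\nabla_y\Psi=p(\beta'\nabla f(y)-\lambda r+\zeta q),\qquad\nabla_q\Psi=p(\gamma\nu q-\zeta r).
\]
By (\ref{eq:mono}), $\sum_ig^i\cdot(x^i-y)\ge p(\nabla f(y)-\zeta q)\cdot r$. The terms in $\nabla f(y)$ cancel because $\alpha\beta'=M$, which leaves
\[
\dot\Psi\le\sum_ig^i\cdot(u^i-g^i)+p\Big(-\nu\|r\|^2-\gamma^2\nu\|q\|^2+\big[\zeta(\alpha+M)+\gamma\zeta+\gamma\nu\big]q\cdot r\Big).
\]
The square bracket equals $2\gamma\nu$ by (\ref{eq:zeta}). Hence $\dot\Psi\le\frac14\|u\|^2-p\nu\|r-\gamma q\|^2\le\frac14\|u\|^2$.

By Jensen's inequality the first sum in $\Psi$ is at least $p(f(\com)+\frac\lambda2\|r\|^2)$. Since $\nu\ge\zeta$,
\[
\frac{\gamma\nu}2\|q\|^2-\zeta\,q\cdot r\ge-\frac\zeta{2\gamma}\|r\|^2=-\frac{\lambda}{2(1+\beta')}\|r\|^2 .
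\]
Now (\ref{eq:conv}) gives $\Psi\ge p(1+\beta')f(\frac{\com+\beta'y}{1+\beta'})$, with equality at time zero. The argument of $f$ starts at $a$ and converges to $b$, and we conclude as in Lemma~\ref{lem:one}.
\end{proof}

\subsection{An upper bound}
For distinct local minima, let $h_{ab}$ be the minimum of $U/p$ on $\cB_a\cap\cB_b$, or $+\infty$ if this set is empty. Note that $h_{ab}\ge\max(f(a),f(b))$.

\begin{lem}\label{lem:upper}
We have $V(a,b)\le(p+1)(h_{ab}-f(a))$. Moreover, any two local minima in the same component of $\{f<h\}$ are linked by a chain of pairs with $h_{ab}<h$.
\end{lem}
\begin{proof}
Fix $Y\in\cB_a\cap\cB_b$ and $\delta>0$. First allow a control on the quorum variable too. Follow the reversed gradient flow of $U$ from near $[a]$ to near $Y$, then the gradient flow from near $Y$ to near $[b]$. Close the three gaps by segments traversed at unit speed, and rest at $[b]$. This gives a curve $\hat X=(x,\hat z)$ such that, with $(\hat u,v)=\dot{\hat X}+\nabla U(\hat X)$ and norms in $L^2(0,\infty)$,
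\[
\tfrac14\big(\|\hat u\|^2+\|v\|^2\big)\le U(Y)-pf(a)+\delta .
\]
Keep the agent trajectories, and let $z$ be the true output of the filter. Then $e=\hat z-z$ solves $\dot e=-\gamma e+v$ with $e(0)=0$, so $\|e\|\le\|v\|/\gamma$. The path $(x,z)$ converges to $[b]$ and has control $u^i=\hat u^i+ke$. Therefore
\[
\|u\|^2\le\big(\|\hat u\|+p^{-1/2}\|v\|\big)^2\le(1+1/p)\big(\|\hat u\|^2+\|v\|^2\big),
\]
which proves the first claim. For the second, the two consensus states lie in one component of $\{U<ph\}$. This connected set is covered by the finitely many closed sets $\cB_a$, so those that meet it are linked by intersections inside it.
\end{proof}

The \emph{depth} of a local minimum is $H(m)=\min_{b\ne m}\Phi(m,b)-f(m)$, and its \emph{escape cost} is $E(m)=\min_{b\ne m}V(m,b)$, where $b$ ranges over local minima. Put $\underline c=1+\beta$ if $p=1$, and $\underline c=p(1+\beta')$ if $p\ge2$. The three lemmas give the following result.

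\begin{thm}[Escape barriers]\label{thm:barrier}
Under Assumption~\ref{as:sync}, every local minimum satisfies
\[
\underline c\,H(m)\le E(m)\le(p+1)H(m).
\]
\end{thm}

\subsection{Discussion}
The corresponding escape cost for synchronized QSGD is $pH(m)$. The filter is thus worth at most one extra agent, and it is worth almost exactly one when $k\gg\lambda$. Multiplying every barrier by the same factor would only lower the effective noise level. A change of selected minimum must come from the gap between $\underline c$ and $p+1$.

For $p=1$ and $f(x)=hx^2/2$, the stationary variance of $x$ is $\frac\eps h\cdot\frac{h+k}{h+2k}$. This suggests that the filter stabilizes flat minima and does little for sharp ones. Thm.~\ref{thm:barrier} shows that the linearization is misleading for escape, because $\underline c$ involves no upper bound on the Hessian. An arbitrarily sharp minimum has its barrier nearly doubled if the negative curvature of $f$ is small compared with $k$.

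The number $\sigma$ in (\ref{eq:beta}) is the unstable rate of \citet{gh} at a parabolic barrier of curvature $-\lambda$. In thermal equilibrium, the ratio $\sigma/\lambda$ enters the prefactor of the escape rate. Here its inverse $1+\beta$ enters the exponent.

\section{Selection of minima}\label{sec:select}

\subsection{A bound on the excess loss}
\begin{thm}\label{thm:excess}
Under Assumption~\ref{as:sync}, every selected point $m$ satisfies
\[
f(m)-f^*\le\Big(\frac{p+1}{\underline c}-1\Big)P(f).
\]
\end{thm}
\begin{proof}
Take any tree rooted at $m$. Each component of $\{f<h\}$ contains a local minimum. If the component does not contain $m$, some arrow $a\to b$ leaves it, and then $f(a)<h\le\Phi(a,b)$. Integrating over $h$ gives
\[
\sum_{a\to b}\big(\Phi(a,b)-f(a)\big)\ge\int_{f^*}^\infty\big(N_f(h)-\mathbf 1_{\{f(m)<h\}}\big)dh=P(f)+f(m)-f^* .
\]
Lemmas~\ref{lem:one} and \ref{lem:many} yield $\cW(m)\ge\underline c\,(P(f)+f(m)-f^*)$.

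Now take a minimum spanning tree for the weights $h_{ab}$, and orient it toward a global minimizer $m^*$. Fix $h>f^*$. The edges of weight below $h$ in this tree connect the same vertices as all pairs of weight below $h$. By Lemma~\ref{lem:upper}, they divide the minima with $f<h$ into at most $N_f(h)$ subtrees. Each subtree emits one arrow, except the one containing $m^*$. So at most $N_f(h)-1$ arrows satisfy $f(a)<h\le h_{ab}$. Integration and Lemma~\ref{lem:upper} give $\cW(m^*)\le(p+1)P(f)$. Finally, $\cW(m)\le\cW(m^*)$ by Lemma~\ref{lem:tree}.
\end{proof}

\subsection{Inexpensive ascents}
For lower bounds on $\kappa$ we need barriers that are cheap to climb from one side. We start with a scalar bump.

\begin{definition}
A number $c$ is \emph{attainable} if the following exist:
\begin{itemize}
\item a number $A>0$ and a smooth even $D:\R\to[-A,0]$ with $D(0)=0$, $D=-A$ outside $(-1,1)$, and $\inf D''>-\lambda$;
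\item a path for the loss $D$ that starts at $[1]$, whose agents all rest at $0$ after a finite time, and whose cost on $[0,\infty)$ is less than $cA$.
\end{itemize}
\end{definition}

\begin{lem}\label{lem:climb}
(a) Every $c>p(1+\beta)$ is attainable. (b) If $k=\lambda$ and $p\ge2$, every $c>p+\varphi$ is attainable, where $\varphi=\lceil p/2\rceil/p$.
\end{lem}
\begin{proof}
Let $D'(s)=-\lambda s\chi(|s|)$, where $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1-\eta]$, and vanishes on $[1,\infty)$. Then $D''\ge-\lambda$, and $A\to\lambda/2$ as $\eta\to0$. Once a path is found, multiplying $D$ by a constant slightly below one makes the curvature bound strict and changes the cost arbitrarily little.

(a) Let $\dot z=\gamma(1+\beta)(e^{-\sigma t}-z)$ with $z(0)=1$, and place all agents at $x=(1+\beta)e^{-\sigma t}-\beta z$. Then $\dot z=\gamma(x-z)$. Since $e^{-\sigma t}\le z\le1$ and $\beta<1$, we have $|x|<1$ for $t>0$. For the loss $-\lambda s^2/2$, (\ref{eq:beta}) shows that each agent has control
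\[
\dot x-\lambda x+k(x-z)=\Big(\frac d{dt}-\sigma\Big)(x+\beta z)=-2\lambda e^{-\sigma t}.
\]
The cost is $p(1+\beta)\lambda/2$. Cutting $x$ off smoothly at a late time, and recomputing $z$, changes the cost arbitrarily little. By dominated convergence, so does replacing the parabola by $D$ with $\eta$ small.

(b) Here only $\varphi p$ of the agents move at first. On $[0,T]$ prescribe $\com=e^{-at}$ with $a=\varphi k$, which determines $z\in(0,1]$. The other agents receive no control, so their common position solves
\[
\dot r=kz-kr(1-\chi(r)),\qquad r(0)=1 .
\]
This equation preserves $[1-\eta,1]$. Multiplying by $\dot r$ and integrating the first term by parts gives $\int_0^T\dot r^2dt=O(\eta)$. The moving agents are at $(\com-(1-\varphi)r)/\varphi$. As $\eta\to0$ this position tends to $1-(1-\com)/\varphi$, which lies in $(-1,1)$ for $t>0$ because $\varphi\ge\frac12$. Their control therefore converges in $L^2(0,T)$ to $\dot x^\bullet/\varphi-kz=-k(\com+z)$. With $\tau=a/\gamma=\varphi/p$, direct integration gives
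\[
\int_0^\infty(\com+z)^2dt=\frac1{2a}\Big(4+\frac{3\tau}{1+\tau}+\tau\Big)\le\frac{2(1+\tau)}a .
\]
So the limiting cost on $[0,T]$ is at most $(p+\varphi)k/2$.

On $[T,2T]$ move each agent linearly to $0$, and keep it there. As $\eta\to0$, the controls on $(T,\infty)$ converge in $L^2$ to $\dot x^i-kz$. These tend to zero in $L^2(T,\infty)$ as $T\to\infty$, since $|\dot x^i|\le1/T$ on $[T,2T]$ and both $\com(T)$ and $z(T)$ are exponentially small.
\end{proof}

\subsection{Selection of the worst local minimum}
We now build a ratchet in the spirit of \citet{md}. It is a slowly varying, rising sawtooth. A second coordinate provides a steep shortcut up each tooth, and there is no shortcut in the reverse direction.

\begin{thm}\label{thm:ratchet}
Suppose that $p=1$ or $k\ge\lambda$, and let $c<p+1$ be attainable. For every $N\ge1$ there is a loss on $\R^2$ satisfying Assumption~\ref{as:f}, with exactly $N+1$ local minima, whose only selected point is its highest local minimum $m_N$. Moreover,
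\[
f(m_N)-f^*\ge\Big(\frac{p+1}c-1\Big)P(f)>0 .
\]
\end{thm}
\begin{proof}
\emph{The loss.} Take $D$, $A$ and a path of cost $I_0<cA$ from the definition, and put $B=cA/(p+1)<A$. Fix a small $\delta>0$. Choose smooth functions $\theta$ and $\phi$ on $\R$ with these properties for $j=0,\dots,N-1$:
\begin{itemize}
\item $\theta$ rises monotonically from $0$ to $1$ on $[3j,3j+1]$ and falls back to $0$ on $[3j+1,3j+2]$. It is constant near each integer and vanishes outside these intervals.
\item On $(3j,3j+2)$, $\phi'=A(\theta')^++\delta\omega_j$, where $\omega_j>0$ has integral one.
\item On $(3j+2,3j+3)$, $\phi'$ is negative with integral $-B$.
\item The only critical points of $\phi$ are the endpoints of the intervals in the previous two items. They are nondegenerate, and $\phi$ is a convex quadratic near $\pm\infty$.
\end{itemize}
For large $\ell$, let
\[
f(x_1,x_2)=\phi(x_2/\ell)+\theta(x_2/\ell)D(x_1)+\frac{x_1^2}{2\ell^2}.
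\]
Its Hessian is $\operatorname{diag}(\theta D'',0)+O(1/\ell)$. So Assumptions~\ref{as:f} and \ref{as:sync} hold with a constant slightly smaller than $\lambda$. On the rising intervals, $\ell\,\partial_2f=\phi'+\theta'D\ge\delta\omega_j>0$. The critical points are therefore the minima $m_j=(0,3j\ell)$, $0\le j\le N$, and the saddles $s_j=(0,(3j+2)\ell)$, $0\le j<N$.

Every component of a sublevel set contains a local minimum, and so meets the axis $x_1=0$. Hence $P(f)\le P(\phi)=NB$. Also $f(m_N)-f^*=N(A+\delta-B)$, which gives the stated inequality.

\emph{Moving up.} We go from $m_0$ to $s_0$, the other teeth being identical. Move all agents together along the segments from $(0,0)$ to $(1,0)$ and on to $(1,\ell)$. Use the given scalar path to reach $(0,\ell)$. Then move together to $s_0=(0,2\ell)$. On the second and third segments $\ell\,\partial_2f=\delta\omega_0$, and on all three $|\partial_1f|\le\ell^{-2}$. The integral of $\|\nabla f\|$ over the segments is thus at most $\delta+O(1/\ell)$. If we traverse them at speed $\|\nabla f\|+\ell^{-2}$, the time integrals of $\|\dot x\|^2$ and $\|\nabla f\|^2$ obey the same bound. The control is
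\[
u^i=\dot x^i+\nabla f(x^i)+k(x^i-\com)+k\int_0^te^{-\gamma(t-s)}\dot x^\bullet(s)\,ds ,
\]
and the last term is a bounded linear operator on $L^2$ applied to $\dot x^\bullet$. The scalar path takes a fixed time, during which $\nabla f=(D',0)+O(1/\ell)$. So $u$ differs from the time-shifted scalar control by $O(\sqrt\delta)+o(1)$ in $L^2$ as $\ell\to\infty$.

Next, $V(s_0,m_1)=0$. Indeed, start the uncontrolled flow from consensus at $(0,2\ell+\eta)$ with $\eta>0$ small. All first coordinates stay zero and all second coordinates stay in $[2\ell+\eta,3\ell]$, so the flow converges to $[m_1]$. Since $I_0<(p+1)B$, we can fix $\delta$ and $I_1$ such that, for all large $\ell$,
\begin{equation}\label{eq:up}
V(m_j,m_{j+1})\le I_1<(p+1)B .
\end{equation}

\emph{Moving down.} Let $i>j$, and consider paths from $[m_i]$ to $[m_j]$ whose costs stay bounded as $\ell\to\infty$. By (\ref{eq:energy}), $S$ is bounded along them, uniformly in $\ell$. So the second coordinates of all agents are within $O(1)$ of $q=(p\com_2+z_2)/(p+1)$. Let $\bar g$ be the mean of $\partial_2f$ over the agents. The coupling terms cancel in $\dot q$, so the second components of the controls sum to $(p+1)\dot q+p\bar g$. Therefore
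\[
\tfrac14\|u\|^2\ge\frac1{4p}\big((p+1)\dot q+p\bar g\big)^2\ge(p+1)(\dot q\,\bar g)^+ .
\]
While $q/\ell$ is in a fixed compact part of a falling interval, $\bar g=(1+O(1/\ell))\,\phi'(q/\ell)/\ell$. The path crosses $i-j$ falling intervals backwards, and on each the value $\phi(q/\ell)$ rises by $B$. Exhausting these intervals by compact parts gives
\begin{equation}\label{eq:down}
\liminf_{\ell\to\infty}V(m_i,m_j)\ge(i-j)(p+1)B .
\end{equation}

\emph{Selection.} Take $\ell$ large and a tree rooted at $m_j$ with $j<N$. The route from $m_N$ to the root contains an arrow $m_i\to m_{i'}$ with $i>j\ge i'$. By (\ref{eq:down}) it costs more than $(i-j)I_1$. Replace it by $m_j\to m_i$, which costs at most $(i-j)I_1$ by (\ref{eq:up}). The result is a cheaper tree rooted at $m_i$. So only $m_N$ minimizes $\cW$, and Lemma~\ref{lem:tree} completes the proof.
\end{proof}

\begin{cor}\label{cor:kappa}
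If $p=1$, then $\kappa=\lambda/(2k+\sqrt{4k^2+\lambda^2})$. If $p\ge2$ and $k>\lambda$, then
\[
\frac{\lambda}{(k+\lambda/4)(p+1)^2}\le\kappa\le\min\Big\{\frac1p,\ \frac{\lambda}{(k-\lambda)(p+1)^2}\Big\}.
\]
If $p\ge2$ and $k\le\lambda$, then $\kappa\ge1/(4p)$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:climb}(a) and Thm.~\ref{thm:ratchet} give $\kappa\ge\kappa_0$, where $\kappa_0=(1/p-\beta)/(1+\beta)\in(0,1/p)$. In terms of $\kappa_0$, equation (\ref{eq:beta}) reads
\[
k(p+1)^2\kappa_0=\lambda(1-p\kappa_0)(1+\kappa_0).
\]
For $p=1$ its positive root is the stated value, and Thm.~\ref{thm:excess} gives $\kappa\le\kappa_0$. For $p\ge2$ it implies $\kappa_0\ge\lambda/(k(p+1)^2+p\lambda)$, and we use $p\le(p+1)^2/4$. In this case Thm.~\ref{thm:excess} gives
\[
\kappa\le\frac{1/p-\beta'}{1+\beta'}=\frac\lambda{k-\lambda}\Big(\frac{\beta'}{1+\beta'}\Big)^2,
\]
and both upper bounds follow from $0<\beta'<1/p$. For $k=\lambda$, Lemma~\ref{lem:climb}(b) gives $\kappa\ge(1-\varphi)/(p+\varphi)$. This is at least $1/(4p)$ because $\varphi\le2/3\le p/3$. Finally, $\kappa$ is nondecreasing in $\lambda$.
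\end{proof}

\subsection{Discussion}
For $N=1$ the construction has $H(m_0)=A+\delta$ and $H(m_1)=B$. Equations (\ref{eq:up}) and (\ref{eq:down}) then show that the upper constant in Thm.~\ref{thm:barrier} is optimal for every $p$, and the lower constant is optimal for $p=1$.

The excess loss in Thm.~\ref{thm:ratchet} grows linearly in $N$. No fixed gain or number of agents keeps it bounded, so a global quantity such as $P(f)$ is needed in (\ref{eq:kappa}). The Hessian at $m_j$ is $\ell^{-2}\operatorname{diag}(1,\phi''(3j))$, and the positive numbers $\phi''(3j)$ can be chosen freely. The selected minimum can therefore be both the highest and the sharpest. What EASGD favors in these examples is a well that can be left only by a gentle slope.

\section{Loss of consensus at weak coupling}\label{sec:split}

Without Assumption~\ref{as:sync}, $U$ can have local minima at which the agents disagree \citep{thesis}. QSGD gives them vanishing mass. We show that EASGD can give such states all of its mass, even when $f$ has one critical point. In the example, the agents separate without moving $z$ and slide down opposite sides of a wedge. To reunite they must drag $z$ back along the wedge, which costs more.

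\begin{thm}\label{thm:split}
For every $p\ge2$ and $k>0$ there is a loss on $\R^2$, satisfying Assumption~\ref{as:f} for some $\lambda$, whose only critical point $x_*$ is not selected. No limit point of $\pi_\eps$ gives mass to the consensus states. Consequently $\kappa=\infty$ once $\lambda/k$ exceeds a constant that depends on $p$.
\end{thm}
\begin{proof}
Let $S_0=2k(p-1)/p$, which is the value of $S$ when one agent is at distance $2$ from the common position of the others and $z=\com$. Fix $\rho\in(\frac p{p+1},1)$, and put
\[
S_1=\frac{S_0}2\Big(1+\rho\,\frac{p+1}p\Big)\in\Big(S_0,\frac54S_0\Big),\qquad\eta=\frac{S_1-S_0}6 .
\]

\emph{The loss.} Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,0]$ and $g=5S_0$ on $[\frac12,\infty)$, and convex on $\{g\le4S_0\}$. Let $R(s)=\sqrt{1+s^2}$. For large $\ell$, let $\theta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\ell]$ and to $0$ on $[\ell+1/\ell,\infty)$. With $x_*=(0,2\ell)$ and $\mu>0$, define
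\[
f_0(x)=\theta(x_2)\,g\big(R(x_2)-\ell|x_1|\big),\qquad f(x)=f_0(x)+\frac\mu2\|x-x_*\|^2 .
\]
The factor $g$ is constant near $x_1=0$, so $f_0$ is smooth. Its first and second derivatives are bounded.

Let $v=(\operatorname{sgn}(x_1)R'(x_2)/\ell,\,1)$. Then $v\cdot\nabla f_0=\theta'g\le0$. On the support of $f_0$ we have $\ell|x_1|\le R(x_2)$ and $x_2\le\ell+1$, so $v\cdot(x-x_*)\le x_2^+/\ell^2+x_2-2\ell<0$. It follows that for every $\mu'>0$,
\begin{equation}\label{eq:unique}
\nabla f_0(x)+\mu'(x-x_*)=0\quad\text{only at }x=x_* .
\end{equation}
In particular $x_*$ is the only critical point of $f$, and Assumption~\ref{as:f} holds for some $\lambda$. In the next two steps we take $\mu=0$ and write $U_0$ for the corresponding $U$.

\emph{A trap.} Let $\cD$ be the set of states with $U_0\le3S_0$, with $|x^i_2|\le\ell$ for all $i$, and with $x^1_1>0>x^i_1$ for $i\ge2$. On $\cD$ we have $\ell|x^i_1|\ge R(x^i_2)-\frac12$. All agents are within $O(1)$ of $z$, so their first coordinates are $O(1)$, and $\cD$ is compact. With $\tau=z_2/\ell$, we get $|x_1^i|\ge|\tau|-O(1/\ell)$ and hence
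\begin{equation}\label{eq:spring}
U_0\ge S\ge\frac k{2p}\sum_{i<j}\|x^i-x^j\|^2\ge S_0\tau^2-O(1/\ell).
\end{equation}

Let $X^\circ$ be the state with $x^1=(1/\ell,0)$, the other agents at $(-1/\ell,0)$, and $z=0$. Each function $g(R(x_2)\mp\ell x_1)$ is convex on its sublevel set at height $4S_0$ and vanishes at $(\pm1/\ell,0)$. Also $X\cdot\nabla S=2S$ and $X^\circ\cdot\nabla S=O(1/\ell)$. Therefore, on $\cD$,
\begin{equation}\label{eq:radial}
(X-X^\circ)\cdot\nabla U_0\ge U_0+S-O(1/\ell).
\end{equation}
Let $c_0=2\rho S_0/(p\ell^2)$, and define
\[
\psi=\frac{c_0}2\|X-X^\circ\|^2=\rho\,\frac{p+1}pS_0\tau^2+O(1/\ell),\qquad\Psi=\frac{U_0+\psi}2 .
\]
By (\ref{eq:spring}),
\begin{equation}\label{eq:Psi}
S_1\tau^2-O(1/\ell)\le\Psi\le(S_1/S_0)U_0+O(1/\ell).
\end{equation}

For a function $F$ write $\cH(F)=\|\nabla_xF\|^2-\nabla U_0\cdot\nabla F$. This expression is convex in $F$, and $\cH(U_0)\le0$. By (\ref{eq:spring}), (\ref{eq:radial}) and $\rho>\frac12$,
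\[
2\cH(\Psi)\le\cH(\psi)\le c_0\big(2\rho S_0\tau^2-U_0-S+O(1/\ell)\big)\le c_0\big(-2(1-\rho)U_0+O(1/\ell)\big).
\]
With (\ref{eq:Psi}), this shows that for large $\ell$,
\begin{equation}\label{eq:sub}
\cH(\Psi)<0\quad\text{on }\cD\cap\{\Psi\ge\eta\}.
\end{equation}
Let $\Omega=\cD\cap\{\Psi<S_1-\eta\}$. On its closure, $U_0\le2\Psi<3S_0$ and $\tau^2\le1-\eta/S_1+O(1/\ell)$. So the closure lies in the interior of $\cD$. Thus $\Omega$ is open, and $\Psi=S_1-\eta$ on its boundary.

\emph{Entering the trap.} Let $r=R(\ell+1)/\ell=1+O(1/\ell)$. The loss $f_0$ vanishes for $x_2\ge\ell+1/\ell$. Moving slowly in this half-plane, we pass from $[x_*]$ to consensus at $(\frac{2-p}pr,\ \ell+1/\ell)$ at arbitrarily small cost. Next separate the agents along the reversed flow $\dot x^i=k(x^i-z)$, keeping $z=\com$ fixed, until $x^1_1=r$ and the other first coordinates equal $-r$. This costs arbitrarily little more than $S_0r^2$. Then lower all agents at unit speed to $x_2=\ell-1/\ell$. They remain in the set where $f_0$ vanishes, so this costs $O(1/\ell)$. The state is now in $\cD$, with $U_0=S_0+O(1/\ell)$.

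Switch the control off. For $0\le x_2\le\ell$ we have $\partial_2f_0\ge0$, so $\dot x^i_2\le k(z_2-x^i_2)$ while the agents are in this strip. Compare with the cooperative linear system in which equality holds, started with the agents at $\ell-1/\ell$ and $z_2=\ell+1/\ell$. This gives $x^i_2\le\ell-\frac{p-1}{(p+1)\ell}<\ell$. Since $U_0$ does not increase, the state stays in $\cD$ while $\tau\ge\frac12$. During that time, (\ref{eq:spring}) and (\ref{eq:radial}) make $\psi$ decrease at a rate bounded away from zero. So $\tau$ reaches $\frac12$, and then
\[
\Psi\le\tfrac12\big(S_0+\tfrac38S_0\big)+O(1/\ell)<S_0 .
\]
Fix $\ell$ large. We have found a path of some duration $T$ and of cost below $S_0+\eta$, from $[x_*]$ to the open set $\Omega'=\Omega\cap\{\Psi<S_0\}$.

\emph{Stationarity.} Keep $\Psi$ and $\Omega$, and choose $\mu>0$ small. By compactness, the cost bound and (\ref{eq:sub}) remain true when the drift $-\nabla U_0$ is replaced by $-\nabla U$. The large deviation lower bound gives an open neighborhood $G$ of $[x_*]$, disjoint from $\Omega$, from which $X_T\in\Omega'$ has probability at least $e^{-(S_0+2\eta)/\eps}$ for small $\eps$. By (\ref{eq:sub}), on $\Omega$,
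\[
\mathcal Le^{\Psi/\eps}=\eps^{-1}e^{\Psi/\eps}\big(\cH(\Psi)+\eps\Delta_x\Psi\big)\le C\eps^{-1}e^{\eta/\eps}.
\]
Put $t_\eps=e^{(S_0+3\eta)/\eps}$. By Dynkin's formula, the process started in $\Omega'$ leaves $\Omega$ by time $t_\eps$ with probability at most
\[
e^{-(S_1-\eta)/\eps}\big(e^{S_0/\eps}+Ct_\eps\eps^{-1}e^{\eta/\eps}\big)=e^{-5\eta/\eps}+C\eps^{-1}e^{-\eta/\eps}\le\tfrac12 .
\]

Now run the process in stationarity. For integers $0\le j\le t_\eps/T$, consider the event that $X_{jT}\in G$ and that $X_t\in\Omega$ throughout $[(j+1)T,(j+1)T+t_\eps]$. These events are disjoint, and each has probability at least $\frac12\pi_\eps(G)e^{-(S_0+2\eta)/\eps}$. Hence $\pi_\eps(G)\le2Te^{-\eta/\eps}\to0$.

Every limit point of $\pi_\eps$ is thus supported on the compact set of equilibria outside $G$. By (\ref{eq:unique}) with $\mu'=\mu$, none of these is a consensus state. By (\ref{eq:unique}) with $\mu'=\mu+k$, none has $z=x_*$. So every selected point has positive excess loss, while $P(f)=0$.
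\end{proof}

\section{Conclusion}\label{sec:conc}

The quorum filter of EASGD changes which minimum is selected, even with one agent and isotropic noise. For synchronized agents, the worst-case size of the effect is governed by the ratio of negative curvature to coupling gain. It is largest at weak coupling, where it can also destroy consensus. This gives a precise sense in which the filter is the implicit regularizer suggested by \citet{bs}. Our results concern the stationary distribution of the continuous-time model, and they make no claim about test error or about training runs of fixed length.

Several questions remain. For $p\ge2$, the bounds in Cor.~\ref{cor:kappa} agree to leading order as $k/\lambda\to\infty$, but we do not know the exact constant. We also do not know whether $\kappa$ is infinite for every $k<\lambda$. Finally, it would be useful to understand how the effect of the filter combines with state-dependent gradient noise.

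\end{document}
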